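# Multi-Objective Influence Maximization under Linear Thresholds Has a Parameterized Approximation Scheme

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Influence Maximization (IM) asks for $k$ users whose expected influence in a social network is as large as possible. Its multi-objective version balances the influence over $m$ groups. For both problems, known guarantees on general networks approach $1-1/e$ as $k$ grows, unless essentially all seed sets are enumerated. We show that enumeration is unnecessary under the Linear Threshold (LT) model. For every weighted directed LT network, cycles included, we give a randomized $(1-\varepsilon)$-approximation for IM that runs in time $F(k,1/\varepsilon)$ times a fixed polynomial. More generally, with $m$ as a further parameter, we compute a list of seed sets that reproduces *every* attainable vector of group influences. The error is a factor $1\pm\varepsilon$ per group, plus an inverse-polynomial additive term. This gives approximation schemes for Multi-Objective IM with arbitrary thresholds, and for variants with upper bounds and ratio constraints, where the constraints are met up to the same error. Under the Independent Cascade model no such scheme exists, assuming Gap-ETH. Our bound on $F$ is triply exponential, so the contribution is theoretical.

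## 1 INTRODUCTION

*Influence Maximization* (IM) is the task of choosing $k$ users of a social network, called a *seed set*, so that a message started from them reaches as many users as possible [11]. A campaign often cares about several populations at once. Gershtein, Milo and Youngmann [7] formalized this as *Multi-Objective IM*: maximize the influence over one group, while every other group $g_i$ keeps a $t_i$-fraction of its own optimal influence.

Their algorithms handle thresholds summing to at most $1-1/e$. For higher thresholds they point to exhaustive search over all seed sets, and they leave constraints on the ratio between groups to future work.

*Example 1.1.* A health agency can recruit $k$ ambassadors. It wants to maximize the total reach, to retain 95% of the best possible reach among the elderly, and to keep the reach in two districts within 10% of each other. The second requirement is above $1-1/e$, and the third is not even monotone in the seed set.

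The two standard propagation models, Independent Cascade (IC) and Linear Threshold (LT), are usually treated alike, since both reduce to Maximum Coverage. Under IC the reduction also goes the other way, so beating $1-1/e$ takes time $n^{\Omega(k)}$ under the Gap Exponential Time Hypothesis (Gap-ETH) [5, 15]. We show that LT, the default model in [7], is different. Our contributions are as follows.

**An approximation scheme.** For any LT network we compute, in time fixed-parameter in $k$, $m$ and $1/\varepsilon$, a list containing an approximate substitute for every seed set. The substitute influences each group by the same amount, up to a factor $1\pm\varepsilon$ and an inverse-polynomial additive term. Requirements such as those of Example 1.1 can then be met approximately by scanning the list (Section 3). To our knowledge, no algorithm with running time $F(k)n^{O(1)}$ was known to beat $1-1/e$ by a constant on general LT networks, even for classical single-objective IM.

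**The structure of influential nodes.** Under LT, influence is governed by a random walk that stops when it first repeats a node. We prove that if such a walk visits every node of a set with constant probability, then this set has balanced cuts that the walk crosses only a constant number of times in expectation. We also show that the influential nodes can be grouped into nearly non-overlapping clusters of this kind. This yields a tree on which dynamic programming is possible, although the network is arbitrary (Section 4).

**Lower bounds.** Under standard complexity assumptions, the scheme cannot be extended to IC or made exact, and neither $k$ nor $m$ can be dropped from the parameters (Section 3.3).

Section 5 discusses related work and the origin of our tools, and Section 6 concludes. Proofs not given in the text appear in Appendix A.

## 2 PRELIMINARIES

### 2.1 The LT model and reverse walks

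An *LT network* is a directed graph $G=(V,E,W)$ on $n$ nodes, with rational weights $W(u,v)\ge0$ satisfying $\sum_uW(u,v)\le1$ for every $v$. Each node draws an independent uniform threshold from $[0,1]$. Seeds are covered, and any other node becomes covered once the weight from its covered in-neighbors reaches its threshold. A *group* is a nonempty set $g\subseteq V$, and $I_g(S)$ is the expected number of its members covered by the seed set $S$.

Consider the Markov chain $X_0,X_1,\dots$ with transition probabilities $P(v,u)=W(u,v)$, where the missing probability leads to an absorbing state $\dagger$. Let $\tau$ be the first time that the chain reaches $\dagger$ or repeats a node. The *reverse walk* from $X_0=x$ is the simple path $(X_0,\dots,X_{\tau-1})$. Let $h_S(x)$ be the probability that it meets $S$. The live-edge characterization of LT [11] states that

$$I_g(S)=\sum_{x\in g}h_S(x).$$

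For a node sequence $\alpha$, let $P(\alpha)$ be the product of its transition probabilities, and let $\alpha[u,v]$ be its part from $u$ to $v$. The reverse walk from $x$ begins with a given simple path $\alpha$ from $x$ with probability $P(\alpha)$. The *trace* of a walk on a set $H$ is its subsequence of nodes in $H$.

We often use the **restart property**. Given that a reverse walk begins with a path $\alpha$ ending at $u$, its remainder is distributed as a fresh reverse walk from $u$, stopped just before it first returns to $\alpha$.

### 2.2 Two tools

The first lemma provides a small set of *pivots* that precede almost every occurrence of every node. Applied to reversed sequences, it provides pivots that follow almost every occurrence. It is a weak form of the existence of approximately stable committees [4, 9], and we prove it for completeness.

**Lemma 2.1.** *Let $\nu$ be a measure of mass at most $M$ on sequences of distinct elements of a finite set $H$, and let $0<\delta\le M$. There is a set $Z\subseteq H$ with $|Z|\le\lceil(4M/\delta)\ln(2M/\delta)\rceil$ such that, for every $v\in H$,*

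$$\nu(v\text{ occurs, and no element of }Z\text{ occurs at or before it})\le\delta.$$

*If $\nu$ is given explicitly, $Z$ can be found in polynomial time.*

The second lemma says that influence can be relayed through an intermediate set. For an ordinary Markov chain this is immediate. For a reverse walk it is not, since the path leading to $T$ may block the way from $T$ to $Z$.

**Lemma 2.2.** *In any LT network, if $h_Z(u)\ge\theta_0>0$ for all $u\in T$, then $h_T(x)\le32\,\theta_0^{-2}h_Z(x)$ for every node $x$.*

## 3 PROBLEM FORMULATION

### 3.1 Multi-Objective IM

Let $\mathrm{OPT}_g=\max_{|S|=k}I_g(S)$, where $1\le k\le n$. Note that $\mathrm{OPT}_g\ge1$.

**Definition 3.1 (Multi-Objective IM [7]).** Given possibly overlapping groups $g_1,\dots,g_m$ and thresholds $t_2,\dots,t_m\in[0,1]$, find a $k$-size set $O^*$ maximizing $I_{g_1}$ subject to $I_{g_i}(O^*)\ge t_i\,\mathrm{OPT}_{g_i}$ for all $i\ge2$.

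### 3.2 Approximating all influence vectors

We write $|G|$ for the encoding length of the network.

**Theorem 3.2.** *There are a computable function $F$ and a randomized algorithm with the following guarantee. Given an LT network $G$, groups $g_1,\dots,g_m$, a budget $k$, and $\varepsilon,\eta\in(0,1]$, it runs in time*

$$F(k,m,1/\varepsilon)\cdot(|G|/\eta)^{O(1)}$$

*and outputs a list $\mathcal L$ of $k$-size seed sets. With probability at least $0.99$, for every $k$-size set $O$ there is $S\in\mathcal L$ with*

$$|I_{g_i}(S)-I_{g_i}(O)|\le\varepsilon\cdot\max\{I_{g_i}(O),\eta\}\qquad\text{for all }i.$$

*The exponent $O(1)$ is an absolute constant.*

The parameter $\eta$ matters only for groups in which fewer than $\eta$ users are covered in expectation.

**Corollary 3.3.** *Under LT, each of the following can be computed within the same time bound, with probability at least $0.9$.*

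*(a) For one group $g$, including $g=V$: a $k$-size set with $I_g(S)\ge(1-\varepsilon)\mathrm{OPT}_g$. Here $m=\eta=1$.*

*(b) For a feasible instance of Multi-Objective IM: a $k$-size set with $I_{g_1}(S)\ge(1-\varepsilon)I_{g_1}(O^*)-\eta$ and $I_{g_i}(S)\ge(1-\varepsilon)t_i\mathrm{OPT}_{g_i}-\eta$ for all $i\ge2$.*

*(c) For a feasible system of constraints of the forms $I_{g_i}\ge a$, $I_{g_i}\le b$ and $I_{g_i}\le rI_{g_j}$, which includes $I_{g_i}\ge\eta$ for all $i$: a $k$-size set that meets each constraint up to a factor $1+\varepsilon$, and whose influence over $g_1$ is at least $1-\varepsilon$ times the constrained optimum.*

In particular, (a) satisfies any single threshold $t<1$ with no relaxation, by taking $\varepsilon=1-t$.

### 3.3 Lower bounds

IM under LT is APX-hard, even on undirected or acyclic networks [14, 18]. Hence $F$ cannot be polynomial in $k$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The other restrictions follow from standard reductions.

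**Proposition 3.4.** *(a) Under IC, assuming randomized Gap-ETH, no algorithm with running time $F(k)n^{O(1)}$ achieves ratio $1-1/e+\varepsilon$ for one group, for any fixed $\varepsilon>0$. (b) Under LT, exact IM is W[1]-hard in $k$. (c) If $m$ is not a parameter, the task of Theorem 3.2 is W[2]-hard in $k$, already for $\varepsilon=1/2$ and $\eta=1/n$.*

## 4 THE ALGORITHM

We call a quantity *bounded* if it is at most a computable function of $k$, $m$ and $1/\varepsilon$. *FPT time* means a running time of the form in Theorem 3.2. We assume $n\ge4$ and set

$$\delta=\frac{\varepsilon}{40mk^3}.$$

### 4.1 Normalization and sampling

We try all vectors of *scales* $s_i\in\{\eta,2\eta,4\eta,\dots\}$ with $s_i\le2n$. There are at most $(2+\log_2(n/\eta))^m$ of them, which is at most a function of $m$ times $n/\eta$. For every $O$, some vector is *right for $O$*, meaning that $s_i/2\le\max\{I_{g_i}(O),\eta\}\le s_i$ for all $i$.

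Fix the scales. Let $\mu_i$ be the sum, over $x\in g_i$, of the law of the reverse walk from $x$, divided by $ms_i$. Let $\mu=\sum_i\mu_i$, a measure of mass at most $n/\eta$. Let $A_S$ be the event that the walk meets $S$, and put

$$f_i(S)=\mu_i(A_S)=\frac{I_{g_i}(S)}{ms_i},\qquad f(S)=\mu(A_S).$$

If the scales are right for $O$, then $f(O)\le1$, and it suffices to match every $f_i(O)$ within $\varepsilon/(2m)$.

We draw independent walks from the normalized $\mu$, and let $\hat\mu$ be their empirical measure, scaled to the mass of $\mu$. We evaluate $\hat\mu$ only on the following events:

- the events $A_S\cap A_T$;
- the events "$v$ immediately follows $u$ in the trace on $H$";
- the two exceptional events of Section 4.4.

Each is specified by at most three node sets and two nodes, so there are $2^{O(n)}$ of them. By Hoeffding's inequality, $\mathrm{poly}(n/(\eta\delta))$ walks make $\hat\mu$ accurate within $\delta/n^2$ on all of them, with high probability. We assume this from now on.

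A node $v$ is *light* if $\hat\mu(A_v)<2\delta$, and *heavy* if $2\delta\le\hat\mu(A_v)\le2$. Thus

$$f(v)\le3\delta\ \text{ for light }v,\qquad\delta\le f(v)\le3\ \text{ for heavy }v.$$

If the scales are right for $O$, every node of $O$ is light or heavy.

### 4.2 Clusters of bounded influence

The joint influence of all heavy nodes may be huge. However, Lemmas 2.1 and 2.2 imply that the heavy nodes that noticeably overlap a set of bounded influence again form a set of bounded influence. Growing random balls then gives the following.

**Lemma 4.1.** *There is a bounded $M$ and a randomized polynomial-time procedure that either fails or returns disjoint sets of heavy nodes, called clusters, such that:*

*(i) $f(H)\le M$ for every cluster $H$;*

*(ii) $\mu(A_u\cap A_v)\le3\delta$ whenever $u$ and $v$ lie in different clusters.*

*For every fixed $k$-size set $O$, with probability at least $1/(4n)$ the procedure succeeds and every heavy node of $O$ lies in a cluster.*

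### 4.3 Decomposing a cluster

Our main structural result can be read as a converse to the birthday paradox. A chain that is likely to visit each of its states before its first repetition must have small cuts.

**Theorem 4.2.** *Let $Q$ be a substochastic matrix on a finite set $H$. Suppose that the reverse walk with transition matrix $Q$, from some random start, visits every node with probability at least $p>0$. Then there is a rule selecting a possibly empty prefix $\Gamma$ of this walk such that:*

*(i) every node lies on $\Gamma$ with probability at least $p/4$;*

*(ii) whenever $\Gamma$ is split into a prefix $\Gamma^-$ and the remaining suffix $\Gamma^+$, there is a set $L$ with $\Gamma^-\subseteq L\subseteq H\setminus\Gamma^+$ and*

$$\sum_{u\in L,\ v\in H\setminus L}\big(Q(u,v)+Q(v,u)\big)\le C(p).$$

*Here $C(p)$ is an explicit polynomial in $1/p$, independent of $|H|$.*

For nodes $u,v$ of a cluster $H$, let $c(u,v)$ be the $\hat\mu$-measure of walks in whose trace on $H$ they are consecutive, in either order. For $U\subseteq H$, let $\partial(U)=\sum_{u\in U,\,v\in H\setminus U}c(u,v)$.

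**Lemma 4.3.** *There is a bounded $w$ such that, in FPT time and with high probability, every cluster can be split recursively into two parts, down to singletons, so that each set $U$ that arises has $\partial(U)\le w$.*

We join the resulting trees arbitrarily into one binary tree, and identify each tree node with the set of leaves below it. The root is the union $H^*$ of all clusters.

### 4.4 Comparing partial seed sets

Let $U$ be a tree node inside a cluster $H$. A *run* is a maximal block of a trace on $H$ that lies entirely in $U$ or entirely in $H\setminus U$. Counting each run of each sampled walk gives a measure of mass $\hat\mu(A_H)+\partial(U)\le M+1+w$.

Apply Lemma 2.1 to the runs, and again to the reversed sampled traces. The union $Z\subseteq H$ of the two outputs has bounded size. For every $v\in H$, each of the following *exceptional events* has $\mu$-measure at most $2\delta$:

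- $v$ is visited, and its run has no pivot at or before $v$;
- $v$ is visited, and the walk has no pivot at or after $v$.

Outside these events, $v$ lies on a piece of the walk between two pivots, the first of which is on the same side as $v$. The pieces are not independent, because they must avoid each other. However, their joint law has a bounded density with respect to a product measure, and this suffices for the following.

**Lemma 4.4.** *For every tree node $U$ there is a pseudometric $D_U$ on the subsets of $U$ of size at most $k$ with the following properties.*

*(i) If $S,S'\subseteq U$ have size $j$, and $T\subseteq H^*\setminus U$ has size at most $k-j$, then for all $i$,*

$$|f_i(S\cup T)-f_i(S'\cup T)|\le D_U(S,S')+5k^2\delta.$$

*(ii) Every family with pairwise distances above $\delta$ has bounded size.*

*(iii) $D_U(S,S')$ can be estimated within $\delta$ in FPT time, with high probability.*

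To *prune* a family at $U$, scan it and keep a set if its estimated distance from all previously kept sets exceeds $2\delta$. By (ii), a bounded number of sets remain. Every set is within distance $3\delta$ of a kept one. By (i), replacing it by that set changes $f_i(\,\cdot\cup T)$ by at most $\xi=8k^2\delta$.

### 4.5 The full algorithm

Passing partial solutions from child to parent would accumulate one error per level of the tree. Instead, each tree node collects merges directly from all of its descendants. A solution of size $j$ then undergoes only $2j-1$ replacements.

**Algorithm 1.** Computing the list $\mathcal L$.

For every vector of scales, sample $\hat\mu$ and repeat the following $\lceil4n(k\ln n+6)\rceil$ times.

1. Compute clusters (Lemma 4.1). If this fails, skip the repetition.
2. Build the tree (Lemma 4.3).
3. For each tree node $U$, obtain $\mathcal F(U,1)$ by pruning the singletons of $U$ at $U$.
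4. For $j=2,\dots,k$ and each $U$, obtain $\mathcal F(U,j)$ by pruning at $U$ the family of all sets $S_1\cup S_2$ with $S_a\in\mathcal F(U_a,j_a)$. Here $U_1,U_2$ are the children of any tree node contained in $U$, and $j_1,j_2\ge1$ sum to $j$.
5. Take the empty set and all sets in $\bigcup_j\mathcal F(H^*,j)$. Pad each to size $k$ with arbitrary light nodes, if enough exist, and add the result to $\mathcal L$.

**Lemma 4.5.** *For every tree node $U$ and $O'\subseteq U$ of size $1\le j\le k$, there is $S\in\mathcal F(U,j)$ such that*

$$|f_i(S\cup T)-f_i(O'\cup T)|\le(2j-1)\xi$$

*for all $i$ and all $T\subseteq H^*\setminus U$ with $|T|\le k-j$.*

*Proof.* We use induction on $j$. The case $j=1$ is the guarantee of pruning. For $j\ge2$, let $U_1,U_2$ be the children of the lowest tree node containing $O'$. The sets $O_a=O'\cap U_a$ have sizes $j_a\ge1$. Let $S_a\in\mathcal F(U_a,j_a)$ be their substitutes.

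Replace $O_1$ by $S_1$ in the presence of $O_2\cup T$, which avoids $U_1$. Next replace $O_2$ by $S_2$ in the presence of $S_1\cup T$, which avoids $U_2$. Finally replace $S_1\cup S_2$ by the set that represents it after pruning at $U$. The total error is at most $\big((2j_1-1)+(2j_2-1)+1\big)\xi$. □

*Proof of Theorem 3.2.* Fix $O$ and scales that are right for it. By Lemma 4.1, with probability at least $1-e^{-6}n^{-k}$, some repetition succeeds and has all heavy nodes of $O$ in $H^*$. Apply Lemma 4.5 to these nodes at the root, with $T=\emptyset$. If $O$ has no heavy nodes, use the empty set instead.

The light nodes of $O$ show that padding is possible. The light nodes of either set add between $0$ and $3k\delta$ to each $f_i$. So some $S\in\mathcal L$ satisfies

$$|f_i(S)-f_i(O)|\le(2k-1)\xi+3k\delta\le19k^3\delta\le\frac{\varepsilon}{2m}\qquad\text{for all }i.$$

Take a union bound over the at most $n^k$ sets $O$, and amplify the sampling steps so that their total failure probability is below $0.005$.

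The tree has at most $2n$ nodes, and each family to be pruned has size at most $n$ times a bounded quantity. The algorithm therefore runs in FPT time. It is stopped if a sampling failure makes it exceed this time. □

The quantities $M$, $w$ and $|Z|$ are singly exponential in $k\log(km/\varepsilon)$. The number of pivot sequences in the proof of Lemma 4.4 is doubly exponential, and $F$ is triply exponential.

## 5 RELATED WORK

The greedy algorithm gives ratio $1-1/e-\varepsilon$ under both IC and LT [11]. On undirected LT networks with uniform weights it does better only by a term that vanishes as $k$ grows [19]. For several monotone submodular objectives, ratio $1-1/e-\varepsilon$ is known when $m$ is constant or sufficiently small relative to $k$ [3, 22, 23]. The closest work is [7], which defined Multi-Objective IM and gave polynomial-time bicriteria algorithms. Its lower bound concerns polynomial time, so it does not conflict with Theorem 3.2. Parity constraints between groups, and their hardness, are studied in [2].

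Maximum Coverage has parameterized approximation schemes for set systems of bounded VC dimension [1], of bounded frequency [20], or without large bicliques [8]. These do not apply to reverse walks. For example, consider layers $\{a_t,b_t\}$ in which each node steps to a uniform node of the next layer. The walk visits arbitrarily many nodes independently, each with probability $1/2$, which violates all three conditions.

Several of our tools are borrowed. Lemma 2.1 follows the minimax approach to stable committees [4, 9]. Lemma 2.2 uses the loop-erasure decomposition of a trajectory [12]. Random ball growing is due to Linial and Saks [13], and the recursion that balances the boundary of a set is due to Robertson and Seymour [17]. Exchanging the tails of two paths goes back to Karlin and McGregor [10]. Step 2 of the proof of Theorem 4.2 is related to Sonin's results on martingales that take boundedly many values at each time [21]. There a common clock is given, whereas we have to construct one. The compactness argument in Lemma 4.4 is the one behind weak regularity [6].

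## 6 CONCLUSION AND FUTURE WORK

Under LT, all attainable trade-offs between groups can be approximated in time fixed-parameter in the budget, the number of groups and the accuracy, up to an inverse-polynomial additive error. Assuming Gap-ETH, this separates LT from IC already for a single objective.

The algorithm is not practical, and we report no experiments. The main open question is whether $F$ can be made singly exponential. It would also be interesting to make the dependence on the network size nearly linear.

## A MISSING PROOFS

### A.1 Proofs of Section 2

*Proof of Lemma 2.1.* Let $\theta=\delta/(4M)$. For a probability vector $q$ on $H$ and a sequence $\gamma$ containing $v$, let $q_\gamma(v)$ be the $q$-mass of the prefix of $\gamma$ ending at $v$. Define

$$a_v(q)=\int_{\gamma\ni v}\Big(1-\frac{q_\gamma(v)}{2\theta}\Big)^+d\nu(\gamma).$$

This function is convex and piecewise linear in $q$. The contribution of each $\gamma$ to $\sum_vq(v)a_v(q)$ is a lower Riemann sum for $\int_0^\infty(1-t/(2\theta))^+dt=\theta$. Hence $\sum_vq(v)a_v(q)\le\theta M$ for every $q$. By the minimax theorem, some $q$ has $a_v(q)\le\theta M$ for all $v$, and it can be found by linear programming. For this $q$,

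$$\nu\big(v\in\gamma,\ q_\gamma(v)<\theta\big)\le2\theta M=\delta/2.$$

The *head* of $\gamma$ is its shortest prefix of $q$-mass at least $\theta$, if one exists. By averaging over $q$, some element meets a $\theta$-fraction of any weighted collection of heads. Greedily choosing $\lceil\theta^{-1}\ln(2M/\delta)\rceil$ elements therefore leaves unmet heads of measure at most $\delta/2$. If $q_\gamma(v)\ge\theta$, the head of $\gamma$ ends at or before $v$. Adding the two bounds proves the lemma. □

*Proof of Lemma 2.2.* **Step 1.** We show that in any LT network, if $D\supseteq Z$ and $h_Z\ge\theta$ on $D$, then

$$h_Z(x)\ge\tfrac12\big(\theta\,h_D(x)\big)^2.\tag{1}$$

Let $\ell$ range over the simple paths from $x$ that meet $Z$ exactly at their last node, so that $\sum_\ell P(\ell)=h_Z(x)$. For $y\in\ell$, a *loop at $y$* is a trajectory from $y$ to its first return to $y$ that avoids $Z$ and the nodes preceding $y$ on $\ell$. Let $r_\ell(y)$ be the total weight of these loops, and put $\Lambda(\ell)=\sum_yr_\ell(y)$.

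Inserting any number of loops at each node of $\ell$ gives a trajectory stopped at its first visit to $Z$. The last visits to the successive nodes of $\ell$ recover both $\ell$ and the loops, so these trajectories are distinct. Since $1+r+r^2+\dots\ge e^r$,

$$\sum_\ell P(\ell)\,e^{\Lambda(\ell)}\le1.\tag{2}$$

Now consider pairs $(\alpha,\beta)$ of simple paths, where $\alpha$ goes from $x$ to its first node $u\in D$, and $\beta$ goes from $u$ to its first node in $Z$. Their total weight is at least $\theta h_D(x)$. Let $y$ be the first node of $\alpha$ that lies on $\beta$. Following $\alpha$ up to $y$ and then $\beta$ gives one of the paths $\ell$.

If $y=u$, then $\ell$ determines the pair. Otherwise $\alpha[y,u]\,\beta[u,y]$ is a loop at $y$. The path $\ell$ and this loop determine the pair, since $u$ is the loop's first node in $D$. Hence

$$\theta h_D(x)\le\sum_\ell P(\ell)\big(1+\Lambda(\ell)\big)\le\sqrt{2h_Z(x)}.$$

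The last step uses Cauchy–Schwarz, $(1+\Lambda)^2\le2e^\Lambda$, and (2). This proves (1).

**Step 2.** Let $D_\theta=\{u:h_Z(u)\ge\theta\}$ and $\Phi(\theta)=h_{D_\theta}(x)$. We have $\Phi(\theta_0)\ge h_T(x)$, and we may assume that $h_T(x)>0$. Choose $\theta\in\{\theta_0,\theta_0/2,\theta_0/4,\dots\}$ maximizing $\theta^2\Phi(\theta)$. Then $\Phi(\theta/2)\le4\Phi(\theta)$.

Condition on the prefix $\alpha$ of the walk up to its first node in $D_{\theta/2}$. The remainder is a reverse walk in the network obtained by deleting the earlier nodes of $\alpha$. All deleted nodes have $h_Z<\theta/2$. By the restart property, the deletion lowers $h_Z$ by at most $\theta/2$ at any remaining node. So $h_Z\ge\theta/2$ still holds on $D_\theta$.

Let $b(\alpha)$ be the conditional probability of reaching $D_\theta$. We have $\sum_\alpha P(\alpha)=\Phi(\theta/2)$ and $\sum_\alpha P(\alpha)b(\alpha)=\Phi(\theta)$. By (1) and Cauchy–Schwarz,

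$$h_Z(x)\ge\frac{\theta^2}{8}\sum_\alpha P(\alpha)b(\alpha)^2\ge\frac{\theta^2\,\Phi(\theta)^2}{8\,\Phi(\theta/2)}\ge\frac{\theta^2\Phi(\theta)}{32}\ge\frac{\theta_0^2\,h_T(x)}{32}.\qquad\square$$

### A.2 Proofs of Section 3

*Proof of Corollary 3.3.* Run Theorem 3.2 with $\varepsilon'=\varepsilon/20$. By simulation, compute estimates $J_i(S)$ within $\varepsilon'\eta$ of $I_{g_i}(S)$ for all $S\in\mathcal L$. Then every $O$ has a substitute $S$ with

$$|J_i(S)-I_{g_i}(O)|\le\varepsilon'\max\{I_{g_i}(O),\eta\}+\varepsilon'\eta.$$

For (a), return the set with the largest estimate.

For (b), let $B_i=\max_{S\in\mathcal L}J_i(S)$, which is within a factor $1\pm2\varepsilon'$ of $\mathrm{OPT}_{g_i}$. Maximize $J_1$ among the sets with $J_i\ge(1-4\varepsilon')t_iB_i-2\varepsilon'\eta$ for all $i\ge2$. The substitute of $O^*$ qualifies. The output therefore loses at most a factor $1-6\varepsilon'$ and an additive term $3\varepsilon'\eta$ in each requirement.

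For (c), maximize $J_1$ among the sets whose estimates meet every constraint up to a factor $1+5\varepsilon'$. The substitute of an optimal solution qualifies, as its estimates are within a factor $1\pm2\varepsilon'$ of that solution's influences. Qualifying sets have $J_i\ge\eta/2$, so their true influences are within a factor $1\pm2\varepsilon'$ of their estimates. The violation is at most $(1+5\varepsilon')^2\le1+\varepsilon$, and the objective ratio is at least $(1-2\varepsilon')^2$. □

*Proof of Proposition 3.4.* (a) Under Gap-ETH, Maximum $k$-Coverage has no $(1-1/e+\varepsilon)$-approximation in time $F(k)n^{O(1)}$ [5, 15]. Join each set to its elements by IC edges of probability 1, and let the elements form the group. An element chosen as a seed can be replaced by a set containing it.

(b) Independent Set is W[1]-hard on regular graphs [16]. Given a $d$-regular graph, give both directions of each edge the weight $\omega=1/(nd^2)$. If $S$ spans $e(S)$ edges, then $I_V(S)=k+\omega(kd-2e(S))+R$. The term $R$ comes from walks of two or more steps, so $0\le R\le n(\omega d)^2=\omega$. Hence an optimal seed set is independent whenever an independent set of size $k$ exists.

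(c) Given a Hitting Set instance, create a node for each element and a singleton group for each set. Add an edge of weight $1/n$ from each element to each set containing it. A hitting set gives every group influence at least $1/n$, so its substitute gives every group positive influence. Any seed set with this property is easily recognized and yields a hitting set. □

### A.3 Proof of Lemma 4.1

Call two heavy nodes *adjacent* if $\hat\mu(A_u\cap A_v)\ge2\delta$. Adjacent nodes have $\mu(A_u\cap A_v)\ge\delta$, and non-adjacent nodes have $\mu(A_u\cap A_v)\le3\delta$.

**Balls of bounded radius have bounded influence.** Let $B$ be a set of heavy nodes with $f(B)$ bounded, and let $B'$ consist of $B$ and its neighbors. Every $v\in B'$ has $\mu(A_v\cap A_B)\ge\delta$.

Take the walks in $A_B$, trace them on the set of heavy nodes, and reverse the traces. Lemma 2.1 with tolerance $\delta/2$ gives a set $Z$ of heavy nodes, of bounded size. For $v\in B'$, the walks that visit $v$ and meet $Z$ at or after $v$ have measure at least $\delta/2$. By the restart property, this measure is at most $f(v)h_Z(v)\le3h_Z(v)$. Thus $h_Z\ge\delta/6$ on $B'$. Since $f(S)$ is a fixed nonnegative combination of the values $h_S(x)$, Lemma 2.2 gives

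$$f(B')\le32(6/\delta)^2f(Z)\le96(6/\delta)^2|Z|.$$

Start from a singleton and iterate $3k$ times. This gives a bounded $M$ such that $f(B)\le M$ for every ball $B$ of radius at most $3k$.

**The procedure.** Fix a rational $\pi$ with $1/(2n)\le\pi^k\le1/n$. While heavy nodes remain, start a cluster at one of them and repeatedly flip a coin. With probability $\pi$, add all remaining neighbors of the cluster to it and continue. Otherwise discard these neighbors, close the cluster, and remove it. Fail if some cluster continues $3k$ times.

If the procedure does not fail, each cluster lies in a ball of radius $3k$, and different clusters are non-adjacent. This gives (i) and (ii).

Call a flip *critical* if a node of $O$ is among the neighbors in question. Whether a flip is critical depends only on earlier flips, and each critical flip that continues absorbs a new node of $O$. So with probability at least $\pi^k\ge1/(2n)$, no node of $O$ is discarded. The failure probability is at most $n\pi^{3k}\le n^{-2}\le1/(4n)$. □

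### A.4 Proof of Theorem 4.2

Let $\rho$ be the start distribution. Give a trajectory $\alpha$ starting at $x$ the weight $\omega(\alpha)=\rho(x)Q(\alpha)$. Let $p_u\ge p$ be the probability that the reverse walk visits $u$.

Fix a simple path $\Gamma$. A *descent* of a reverse walk is a pair of consecutive visits to nodes of $\Gamma$, first $u$ and then $v$, such that $v$ precedes $u$ on $\Gamma$. Let $\mathrm{desc}(\Gamma)$ be the expected number of descents of a reverse walk started from $\rho$.

**Step 1: there are paths with few descents.** We claim that for every node $z$,

$$\sum_{\Gamma\text{ simple, ending at }z}\omega(\Gamma)\,\mathrm{desc}(\Gamma)\le2.\tag{3}$$

The left side is the total weight of the pairs $(\Gamma,\beta)$ in which $\beta$ is a simple path ending with a descent $(u,v)$. Exchange the tails of the two paths at $u$:

$$\ell=\Gamma[\,\cdot\,,u]\ \beta[u,v],\qquad Y=\beta[\,\cdot\,,u]\ \Gamma[u,z].$$

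This preserves the product of the weights. The trajectory $\ell$ ends at its first repetition, so all possible $\ell$ have total weight at most 1. The trajectory $Y$ ends at its first or second visit to $z$, so all possible $Y$ have total weight at most 2.

The interior of $\beta[u,v]$ avoids both $\Gamma$ and $\beta[\,\cdot\,,u]$, and hence avoids $Y$. So $u$ is the last node of $\ell$, ignoring its final entry, that lies on $Y$. Moreover, $u$ occurs exactly once in each of $\ell$ and $Y$. The exchange is therefore injective, which proves (3).

Apply Lemma 2.1 to the reversed walk with tolerance $p/2$, obtaining a set $Z$. Let $\Gamma$ be the prefix of the walk that ends at its last pivot, or the empty path if there is no pivot. Every node lies on $\Gamma$ with probability at least $p/2$. By (3), $\mathbb E[\mathrm{desc}(\Gamma)]\le2|Z|$.

Replace $\Gamma$ by the empty path whenever $\mathrm{desc}(\Gamma)>8|Z|/p$. This happens with probability at most $p/4$, so (i) holds. With $N=1+8|Z|/p$, every selected path satisfies $1+\mathrm{desc}(\Gamma)\le N$.

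**Step 2: nearly harmonic functions have small total variation.** Let $\varphi:H\to[0,1]$, with $\varphi(\dagger)=0$. Define

$$d(u)=|\varphi(u)-(Q\varphi)(u)|,\qquad\mathrm{var}(u)=\sum_{v\in H}Q(u,v)\,|\varphi(u)-\varphi(v)|.$$

We claim that every selected path $\Gamma$ satisfies

$$\sum_{u\in\Gamma}p_u^2\,\mathrm{var}(u)\le N^2+2N\|d\|_1.\tag{4}$$

Fix $\Gamma$ and take two independent reverse walks $X,X'$. Divide each into *phases*, starting a new phase at the second node of every descent. Within a phase, the nodes of $\Gamma$ are visited in their order on $\Gamma$. Each walk has at most $N$ phases in expectation, and phases start and end at stopping times.

Fix indices $a,b$. If phase $a$ of $X$ and phase $b$ of $X'$ both exist, place a token at the start of each. Advance one token at a time along its chain, by the following rule:

- If some token is off $\Gamma$, move such a token.
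- Otherwise move the token that is earlier on $\Gamma$.

Ties are resolved in favor of $X$. Stop as soon as a move leaves its phase. This last move may land on $\dagger$ or on a repeated node.

If both phases contain $u\in\Gamma$, the tokens meet at $u$. Indeed, neither phase ends before its token has left $u$. The first token to arrive waits there, since the other is off $\Gamma$ or earlier on it.

Let $\Delta\in[0,1]$ be the absolute difference between the values of $\varphi$ at the two tokens. The rule uses only steps already taken, so each move is a fresh transition of the chain. By Jensen's inequality, a move from $x$ changes $\Delta$ by at least $-d(x)$ in expectation. A move made when both tokens are at $u$ raises $\Delta$ by at least $\mathrm{var}(u)$ in expectation. The total change of $\Delta$ is at most 1.

Let $e_a$ be the probability that phase $a$ exists, $p_{u,a}$ the probability that it contains $u$, and $d_a=\sum_xp_{x,a}d(x)$. Taking expectations gives

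$$\sum_{u\in\Gamma}p_{u,a}\,p_{u,b}\,\mathrm{var}(u)\le e_ae_b+d_ae_b+e_ad_b.$$

Sum over $a$ and $b$, using $\sum_ap_{u,a}=p_u$, $\sum_ae_a\le N$ and $\sum_ad_a\le\|d\|_1$. This proves (4). Averaging (4) over $\Gamma$ and using (i), we obtain

$$\sum_{u\in H}\mathrm{var}(u)\le4p^{-3}\big(N^2+2N\|d\|_1\big).\tag{5}$$

**Step 3: the cut.** Fix a selected path $\Gamma$ and a split $(\Gamma^-,\Gamma^+)$. Let $\varphi(x)$ be the probability that the Markov chain from $x$, *not* stopped at repetitions, reaches $\Gamma$ and first does so in $\Gamma^-$. Then $\varphi=1$ on $\Gamma^-$, $\varphi=0$ on $\Gamma^+$, and $d=0$ off $\Gamma$.

A visit to $\Gamma^+$ is a *switch* if the chain's next visit to $\Gamma$ is in $\Gamma^-$. A visit to $\Gamma^-$ is a switch if the next visit is in $\Gamma^+$ or never happens. A visit to $u\in\Gamma$ is a switch with probability exactly $d(u)$. Hence $\sum_up_ud(u)$ is the expected number of switches at times before $\tau$.

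Set aside the last visit to $\Gamma$ before $\tau$. Among the other visits, every switch from $\Gamma^+$ starts a descent, and the switches from $\Gamma^-$ outnumber those from $\Gamma^+$ by at most one. Thus

$$p\,\|d\|_1\le2\,\mathrm{desc}(\Gamma)+2\le2N.$$

By (5), $\sum_u\mathrm{var}(u)\le20N^2/p^4$.

For uniform $\theta\in(0,1)$, the set $L=\{\varphi>\theta\}$ contains $\Gamma^-$ and avoids $\Gamma^+$. It separates $u$ from $v$ with probability $|\varphi(u)-\varphi(v)|$, so its expected cut value is $\sum_u\mathrm{var}(u)$. This proves (ii), since $20N^2/p^4$ is at most a polynomial in $1/p$. □

### A.5 Proof of Lemma 4.3

**Contracting the network.** For distinct $u,v\in H$, let $Q(u,v)$ be the probability that $v$ is the first node of $H\setminus\{u\}$ on a fresh reverse walk from $u$ in $G$. A step of $Q$ can be simulated directly. Let $\rho(v)$ be the $\mu$-measure of walks whose trace on $H$ starts at $v$, divided by $f(H)$. By the restart property, for distinct $v_0,\dots,v_r$,

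$$\mu(\text{the trace begins with }v_0,\dots,v_r)\le f(H)\,\rho(v_0)\prod_{t<r}Q(v_t,v_{t+1}).$$

So the reverse walk of $Q$, started from $\rho$, visits each $v\in H$ with probability at least $f(v)/f(H)\ge p$, where $p=\delta/M$. Thus Theorem 4.2 applies.

The restart property also gives $c(u,v)\le3\big(Q(u,v)+Q(v,u)\big)+2\delta/n^2$. The sets $L$ of Theorem 4.2 therefore have $\partial(L)\le\kappa$, where $\kappa=3C(p)+4$. In addition, $\sum_vc(u,v)\le2\hat\mu(A_u)\le4$ for every $u$.

**The recursion.** Put $a=p/24$ and $w=\kappa/a+4$. We start from $\partial(H)=0$ and maintain $\partial(U)\le w$. If $\partial(U)\le\kappa/a$, split off any single node. Both parts then satisfy the invariant.

Otherwise give each $u\in U$ the weight $b(u)=\sum_{v\in H\setminus U}c(u,v)$, and give all other nodes weight zero. The total weight is $\partial(U)$, and each weight is at most $4<a\,\partial(U)$. By Theorem 4.2(i), with probability at least $p/8$ the path $\Gamma$ has weight at least $3a\,\partial(U)$. It then splits into a prefix and a suffix, each of weight at least $a\,\partial(U)$. By Theorem 4.2(ii), a minimum cut between them gives a set $L$ with

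$$\partial(L)\le\kappa,\qquad b(L)\ge a\,\partial(U),\qquad b(H\setminus L)\ge a\,\partial(U).$$

To find such an $L$, repeatedly sample reverse walks of $Q$ from every start node. For every prefix and every split of it, compute a minimum cut with capacities $c$, and test the three conditions. For some start node, each sample succeeds with probability at least $p/8$.

Split $U$ into $U\cap L$ and $U\setminus L$. Both parts are nonempty, and each has boundary at most $(1-a)\partial(U)+\kappa\le\partial(U)$. □

### A.6 Proof of Lemma 4.4

We use the identity $f_i(S\cup T)=f_i(S)+f_i(T)-\mu_i(A_S\cap A_T)$. By Lemma 4.1(ii), pairs of nodes from different clusters contribute at most $3\delta|S||T|\le k^2\delta$ to the last term. If $U$ is a union of clusters, we can therefore take $D_U(S,S')=\max_i|f_i(S)-f_i(S')|$. Property (ii) holds because $0\le f_i(S)\le3k$, and (iii) follows by sampling.

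Now let $U$ lie inside a cluster $H$, with the pivots $Z$ of Section 4.4.

**Factoring the walk.** Suppose that a walk visits exactly the pivots $\sigma=(z_1,\dots,z_r)$, in this order, with $r\ge1$. The number of possible $\sigma$ is bounded. Let $\gamma_0$ be the piece of the walk from its start to $z_1$. For $1\le a<r$, let $\gamma_a$ be the piece from $z_a$ to $z_{a+1}$. Let $x$ consist of $\gamma_0$ and the pieces $\gamma_a$ with $z_a\in U$, and let $y$ consist of the other pieces.

For fixed $\sigma$, let each piece range separately over the simple paths with its prescribed pivot endpoints and no other pivot, where $\gamma_0$ starts in $g_i$. Define

$$\lambda_i(x)=\frac1{ms_i}\prod_{\gamma\in x}P(\gamma),\qquad\lambda'(y)=\prod_{\gamma\in y}P(\gamma).$$

These measures have mass at most $f_i(z_1)\le3$ and at most 1, respectively. The $\mu_i$-measure of the walks with data $(\sigma,x,y)$ is

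$$\lambda_i(x)\,\lambda'(y)\,\psi_\sigma(x,y).$$

Here $\psi_\sigma(x,y)=0$ if the pieces do not concatenate to a simple path. Otherwise it is the probability that a walk beginning with this path visits no further pivot. In both cases $0\le\psi_\sigma\le1$.

Let $\chi_S(x)$ indicate that $S$ meets $\sigma$ or a piece in $x$. Let $\chi'_T(y)$ indicate that $T\cap H$ meets $\sigma$ or a piece in $y$. Define the operator $\Psi_{i,\sigma}:L^2(\lambda_i)\to L^2(\lambda')$ by

$$(\Psi_{i,\sigma}\chi)(y)=\sum_x\lambda_i(x)\,\psi_\sigma(x,y)\,\chi(x),$$

and set

$$D_U(S,S')=\max_i\Big(|f_i(S)-f_i(S')|+\sum_\sigma\big\|\Psi_{i,\sigma}(\chi_S-\chi_{S'})\big\|_2\Big).$$

**Property (i).** Suppose that $v\in H$ is visited and neither exceptional event occurs. Then $v$ is a pivot, or it lies on a piece $\gamma_a$ whose first node $z_a$ is in the same run as $v$. So the visit is detected by $\chi_S$ if $v\in S$, and by $\chi'_T$ if $v\in T$. Conversely, $\chi_S\chi'_T=1$ implies $A_S\cap A_T$. Therefore

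$$0\le\mu_i(A_S\cap A_T)-\sum_\sigma\langle\Psi_{i,\sigma}\chi_S,\chi'_T\rangle\le4k\delta+k^2\delta\le5k^2\delta.$$

The same holds for $S'$. Since $\|\chi'_T\|_2\le1$, Cauchy–Schwarz gives (i).

**Property (ii).** The squared Hilbert–Schmidt norm of $\Psi_{i,\sigma}$ is $\sum_{x,y}\lambda_i(x)\lambda'(y)\psi_\sigma(x,y)^2\le3$. For any $\zeta>0$, at most $3/\zeta^2$ of its singular values exceed $\zeta$. Since $\|\chi_S\|_2\le\sqrt3$, all vectors $\Psi_{i,\sigma}\chi_S$ lie within $\sqrt3\,\zeta$ of a ball of radius 3 in a subspace of dimension at most $3/\zeta^2$.

These vectors can thus be partitioned into classes of diameter at most $5\zeta$, whose number depends only on $\zeta$. Choose $\zeta$ so that $5\zeta$ times the number of sequences $\sigma$ equals $\delta/2$. Take the common refinement of these partitions over all $i$ and $\sigma$. Refine it further by the values $f_i(S)\in[0,3k]$, using intervals of length $\delta/2$. This gives a bounded number of classes, each of $D_U$-diameter at most $\delta$.

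**Property (iii).** Write $\chi=\chi_S-\chi_{S'}$. Then

$$\|\Psi_{i,\sigma}\chi\|_2^2=\sum_{x,x',y}\lambda_i(x)\lambda_i(x')\lambda'(y)\,\psi_\sigma(x,y)\psi_\sigma(x',y)\,\chi(x)\chi(x').$$

Sample every piece of $x$, $x'$ and $y$ by an independent reverse walk, starting the initial pieces at uniform members of $g_i$. Score zero if some piece does not reach its prescribed pivot first. Otherwise simulate each factor $\psi_\sigma$ by an independent continuation of the concatenated path, and multiply the two resulting indicators by $\chi(x)\chi(x')$.

The score lies in $[-1,1]$. The displayed sum equals its expectation times $(|g_i|/(ms_i))^2\le(n/\eta)^2$. Hoeffding's inequality, together with $|\sqrt a-\sqrt b|\le\sqrt{|a-b|}$, shows that each of the boundedly many norms can be estimated to the required accuracy in FPT time. The values $f_i(S)$ are estimated by direct sampling. □
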